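\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 1$'$}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}

\title{Non-convex Optimization of Utility-based Shortfall Risk at the Cost of a Single Risk Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of samples needed to find a $(\delta,\epsilon)$-Goldstein stationary point of a utility-based shortfall risk (UBSR) objective. Neither the loss function nor the parameterization has to be smooth or convex, and in this setting the UBSR gradient has no uniformly consistent estimator. We show that, for small $\delta$, the minimax sample complexity is $\Theta(\kappa^2\sigma^2\log(1/\beta)/(\delta\epsilon)^2)$. Here $\kappa$ is the ratio of the extreme slopes of the loss, $\sigma^2$ bounds the variance of the position, and $\beta$ is the failure probability. This is the cost of estimating the risk of one fixed position to accuracy $\delta\epsilon$. It does not involve the dimension, the Lipschitz constant of the parameterization or the initial suboptimality. The upper bound is non-asymptotic, is tight when $\delta\lesssim\epsilon^3$ up to logarithms, and extends to every risk functional that is Lipschitz in the Wasserstein distance. For UBSR, we attain the same leading term with a polynomial-time algorithm that evaluates each sample at no more than two points.
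\end{abstract}

\section{Introduction}

Utility-based shortfall risk (UBSR) \cite{fs} is the least amount of cash that brings the expected loss of a position down to a given threshold. It is defined through a root and not through an expectation. Gradient methods for minimizing it therefore estimate the risk anew as the decision changes. Gupte, Prashanth and Bhat \cite{gpb} gave a non-asymptotic analysis of this approach. They wrote the UBSR gradient as a ratio of two expectations that depend on the unknown risk, and inserted a fresh risk estimate at every iteration.

This raises a basic question: how many times more expensive is it to optimize a risk than to estimate it? We answer it in the non-convex case, which \cite{gpb} names as a direction for future work, and we do so without smoothness. Non-smooth losses are important here, because the coherent members of the UBSR family are the expectiles \cite{weber,ziegel}, whose loss has a kink. Non-smooth positions arise from option payoffs and ReLU networks.

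The standard target in such problems is a $(\delta,\epsilon)$-stationary point in the sense of Goldstein. A descent method needs up to about $\Delta/(\delta\epsilon)$ steps to reach one, where $\Delta$ is the initial suboptimality, and each step lowers the risk by about $\delta\epsilon$. One would thus expect to pay for many risk estimates of accuracy $\delta\epsilon$. We show that it is enough to pay for one, up to an absolute constant. Our contributions are as follows.

\begin{enumerate}
\item We prove a dimension-free upper bound equal to the cost of one risk estimate of accuracy $\delta\epsilon$, plus a term of order $\delta^{-1}\epsilon^{-5}$ up to logarithms (Theorem~\ref{thm:main}). It covers unbounded positions and non-convex losses, and extends to all Wasserstein-Lipschitz risk functionals.
\item The procedure behind this bound takes exponential time. For UBSR, we give a polynomial-time algorithm with the same leading term and a remainder of order $\delta^{-7/4}$ (Theorem~\ref{thm:eff}).
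\item We prove a lower bound that matches the leading term in every parameter (Theorem~\ref{thm:lower}). The same construction shows that the UBSR gradient cannot be estimated uniformly, whatever the batch size.
\end{enumerate}

\noindent\textit{Related work.}
UBSR estimation is studied in \cite{dw,hz,pb}, and optimization over a scalar parameter in \cite{hz,hegde}. The vector case is treated in \cite{gpb} under strong convexity. Its extended version \cite{gpb2} adds convex and non-convex objectives with a smooth parameterization, again through a gradient estimator whose error vanishes with the batch size.

Goldstein's notion \cite{goldstein} entered complexity theory in \cite{zhang}. The stronger goal of getting near a point with a small subgradient is intractable for Lipschitz functions \cite{ks}. Given unbiased stochastic gradients, $O(\delta^{-1}\epsilon^{-3})$ calls suffice for Goldstein stationarity \cite{cmo}. For non-smooth compositions of expectations, \cite{rusz} proves asymptotic convergence, \cite{yly} treats two structured classes, and \cite{lll} gives gradient-free methods whose complexity grows with the dimension.

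Our results differ from these in three respects: (i) they need neither an unbiased nor a consistent gradient estimator; (ii) they give dimension-free guarantees for the true risk, with no smoothness or convexity; and (iii) they identify the minimax sample complexity for small $\delta$, and show that it does not grow with the length of the descent.

We borrow several tools. Sampling a gradient on a randomly perturbed segment comes from \cite{zhang,davis}, and choosing the segment by online gradient descent comes from \cite{cmo}. Counting the possible runs of an algorithm is the description-length argument of adaptive data analysis \cite{dwork}. The efficient algorithm uses cube-smoothed finite differences \cite{gupal}, search in the span of surrogate gradients \cite{guided}, and control variates at an anchor point \cite{svrg}. The main new step is to explore in advance every run that an accurate risk estimate could lead to, so that this estimate is needed only once.

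Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:ubsr} states the assumptions. Sections~\ref{sec:est} and~\ref{sec:opt} treat estimation and optimization, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $B(\theta,r)$ for a closed ball, and $\Pi$ for the projection onto $B(0,1)$. The $1$-Wasserstein distance $\mathcal W_1$ between two laws on $\R$ equals the $L^1$ distance between their distribution functions. The symbols $C$, $O(\cdot)$ and $\Theta(\cdot)$ involve only absolute constants in all formal statements and proofs. Ties are broken by a fixed rule.

\begin{definition}
Let $h:\R^d\to\R$ be Lipschitz. Let $\partial_\delta h(\theta)$ be the closed convex hull of the Clarke subgradients of $h$ at points of $B(\theta,\delta)$. The point $\theta$ is \emph{$(\delta,\epsilon)$-stationary} if $\partial_\delta h(\theta)$ contains a vector of norm at most $\epsilon$.
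\end{definition}

From now on, ``stationary'' means $(\delta,\epsilon)$-stationary.

\section{UBSR without Smoothness}\label{sec:ubsr}

For a loss function $l$ and a threshold $\lambda$, the UBSR of an integrable position $X$ is
\[
SR(X)\triangleq\inf\{t\in\R:\E[l(-X-t)]\le\lambda\}.
\]
Given a measurable function $F$ and a random element $\xi$ with unknown law, our objective is
\[
h(\theta)\triangleq SR(F(\theta,\xi)),\qquad \theta\in\R^d.
\]

\begin{assumption}\label{as:l}
There are $0<b\le L_1$ such that $b(y-x)\le l(y)-l(x)\le L_1(y-x)$ for all $x\le y$. We set $\kappa\triangleq L_1/b$.
\end{assumption}

\begin{assumption}\label{as:F}
The function $F(\cdot,\xi)$ is $G$-Lipschitz for every $\xi$, and $\mathrm{Var}(F(\theta,\xi))\le\sigma^2$ for every $\theta$. The initial point satisfies $h(\theta_0)-\inf h\le\Delta$.
\end{assumption}

Both slope bounds in Assumption~\ref{as:l} appear in \cite{gpb}. Replacing $l$ by $(l-\lambda)/b$, we take $\lambda=0$ and $b=1$. We put $L\triangleq\kappa G$, and assume throughout that $0<\epsilon\le L$ and $0<\beta\le1/8$.

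A \emph{sample} is an independent copy of $\xi$. An algorithm knows the constants above, and may evaluate $F(\cdot,\xi)$ and $\nabla F(\cdot,\xi)$ for any sample it has drawn. We set $\nabla F=0$ where the gradient does not exist.

Our first theorem also holds for general risk functionals, under the following alternative to Assumption~\ref{as:l}.

\begin{assumptionprime}
The objective is $h(\theta)=\rho(\Phi_\theta)$, where $\Phi_\theta$ is the distribution function of $F(\theta,\xi)$ and $\rho$ is $\kappa$-Lipschitz with respect to $\mathcal W_1$. Moreover, $\int_\R\sqrt{\Phi_\theta(x)(1-\Phi_\theta(x))}\,dx\le\sigma$ for all $\theta$.
\end{assumptionprime}

This class of functionals, studied in \cite{pb}, contains CVaR and all distortion risk measures with a Lipschitz distortion, concave or not. A bound on a central moment of order greater than two gives a bound on the integral.

\begin{lemma}\label{lem:dom}
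Under Assumption~\ref{as:l}, for every integrable $X$ and $t\in\R$,
\begin{equation}\label{eq:root}
|SR(X)-t|\le|\E[l(-X-t)]|\le\kappa|SR(X)-t|.
\end{equation}
Under Assumptions~\ref{as:l} (or 1$'$) and~\ref{as:F}, $h$ is $L$-Lipschitz, and for almost every $y\in\R^d$,
\begin{equation}\label{eq:dom}
|\ip{\nabla h(y)}{w}|\le\kappa\,\E|\ip{\nabla F(y,\xi)}{w}|\qquad\text{for all }w\in\R^d.
\end{equation}
\end{lemma}

In the smooth case, the gradient theorem of \cite{gpb} expresses $-\nabla h$ as an average of the sample gradients $\nabla F$ with weights proportional to $l'(-F-h)$. When $l$ has a kink, an arbitrarily small error in $h$ can change these weights by a constant. Inequality \eqref{eq:dom} records only that the weights are bounded, and this is all that we use about them.

\section{UBSR Estimation}\label{sec:est}

The sample average approximation (SAA) of $h(y)$ is the risk of the empirical law of $F(y,\xi_1),\dots,F(y,\xi_m)$. The \emph{median-SAA estimator} is the pointwise median of the SAA functions of several independent batches. Thus the same samples are used for every $y$.

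\begin{lemma}\label{lem:est}
Suppose Assumptions~\ref{as:l} (or 1$'$) and~\ref{as:F} hold. Let $U\subset B(a,r)$ be a fixed finite set, and let $\alpha>0$ and $p\in(0,1)$. The median-SAA estimator $\hat h$ with $\lceil8\log(1/p)\rceil$ batches of size
\[
m\ge\frac{288\,\big(\kappa^2\sigma^2+L^2r^2\log(2|U|)\big)}{\alpha^2}
\]
satisfies $\max_{y\in U}|\hat h(y)-h(y)|\le\alpha$ with probability at least $1-p$.
\end{lemma}

For a single point and $\alpha\le\kappa\sigma$, the cost is $O(\kappa^2\sigma^2\log(1/p)/\alpha^2)$; compare the mean-squared error bounds in \cite{gpb2}. The cardinality of $U$ enters only through the product $r^2\log(2|U|)$. An exponentially large set therefore costs no more than one point, provided its radius is small enough.

\section{UBSR Optimization}\label{sec:opt}

\subsection{Descent candidates from sample gradients}

We first build a finite set that contains a descent step, using no risk estimate. Put $r_0\triangleq\delta\epsilon/(32L)$. A \emph{seed} $\omega$ of length $k$ consists of independent variables $(\xi_j,u_j,\zeta_j)_{j\le k}$. Here $\xi_j$ is a sample, $u_j$ is uniform on $[0,1]$, and $\zeta_j$ is uniform on $B(0,r_0)$. Given $\theta$ and signs $s\in\{-1,1\}^k$, set $w_1=0$ and
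\begin{equation}\label{eq:tree}
y_j=\theta+\zeta_j-\frac{u_j\delta}{2}w_j,\qquad
w_{j+1}=\Pi\Big(w_j+\frac{s_j\nabla F(y_j,\xi_j)}{G\sqrt k}\Big).
\end{equation}
Let $\cN_\omega(\theta)$ be the set of points $\theta-\delta w_j/2$, over all $j\le k$ and all $s$. It contains $\theta$, lies in $B(\theta,\delta/2)$, and has at most $2^k$ elements. Each sign stands in for the unknown weight of one sample gradient.

\begin{lemma}\label{lem:tree}
Suppose Assumptions~\ref{as:l} (or 1$'$) and~\ref{as:F} hold, $p\in(0,1)$, and $k\ge64(L/\epsilon)^2\log(e/p)$. If $\theta$ is not stationary, then with probability at least $1-p$ some $y\in\cN_\omega(\theta)$ has $h(y)\le h(\theta)-\delta\epsilon/4$.
\end{lemma}

\subsection{Optimization with one accurate estimate}

Consider all points that can be reached from an anchor $a$ in $n$ such steps. A cheap estimate, of accuracy about $n\delta\epsilon$, tells us whether one of them is much better than $a$. If so, we move the anchor there. If not, every descent path from $a$ must stop within $n$ steps. Only then do we pay for an accurate estimate, and use it to follow one path to its end.

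We use the following parameters:
\begin{gather*}
R=1+\frac{\Delta}{\delta\epsilon},\qquad
k=\Big\lceil\frac{64L^2}{\epsilon^2}\log\frac{303eR}{\beta}\Big\rceil,\qquad
n_*=\Big(\frac{\sigma^2}{G^2\delta^2k}\Big)^{1/3},\\
n=\max\{1,\lfloor\min\{n_*,R\}\rfloor\},\qquad
\tau=\frac{\delta\epsilon}{20},\qquad W=\frac{n\tau}{5},\qquad
J=\Big\lfloor\frac{\Delta}{W}\Big\rfloor+1.
\end{gather*}

\begin{algo}\label{alg:main}
Start with $a=\theta_0$. Run at most $J$ stages of the following form, and return $\theta_0$ if no output is produced.
\begin{enumerate}
\item Draw fresh seeds $\omega_1,\dots,\omega_n$ of length $k$. Set $U_0=\{a\}$ and $U_i=\bigcup_{\theta\in U_{i-1}}\cN_{\omega_i}(\theta)$.
\item From fresh samples, compute an estimate $\tilde h$ on $U_n$ with accuracy $W$ and failure probability $\beta/(3J)$. If $\min_{U_n}\tilde h\le\tilde h(a)-3W$, move $a$ to the minimizer and begin the next stage.
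\item Otherwise, from fresh samples, compute an estimate $\hat h$ on $U_n$ with accuracy $\tau$ and failure probability $\beta/3$. Put $x_0=a$, and let $x_i$ minimize $\hat h$ on $\cN_{\omega_i}(x_{i-1})$. Output $x_{i-1}$ for the first $i\le n$ with $\hat h(x_i)>\hat h(x_{i-1})-3\tau$, if there is one. Stop.
\end{enumerate}
Both estimates are those of Lemma~\ref{lem:est}, sized for $r=n\delta/2$ and $|U|=2^{kn}$.
\end{algo}

\begin{theorem}[Optimization costs one estimate]\label{thm:main}
Suppose Assumptions~\ref{as:l} (or 1$'$) and~\ref{as:F} hold. In every dimension, Algorithm~\ref{alg:main} returns a $(\delta,\epsilon)$-stationary point of $h$ with probability at least $1-\beta$. The number of samples it uses is at most
\begin{equation}\label{eq:main}
C\,\frac{\kappa^2\sigma^2\log(1/\beta)}{\delta^2\epsilon^2}
+C\,\frac{L^4}{\epsilon^4}\,R\log^2\frac{R}{\beta},
\qquad R=1+\frac{\Delta}{\delta\epsilon}.
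\end{equation}
\end{theorem}

\subsection{A polynomial-time algorithm}

Algorithm~\ref{alg:main} evaluates some samples at exponentially many points. For UBSR this can be avoided, because near an anchor only one scalar is expensive to learn. Write $g(y,t)\triangleq\E[l(-F(y,\xi)-t)]$. Fix a \emph{base} $(a,t)\in\R^d\times\R$, and put $c^*=g(a,t)$. For a guess $c$ of this number, let $H_c(y)$ be the unique solution $t'$ of
\begin{equation}\label{eq:H}
g(y,t')-g(a,t)+c=0.
\end{equation}

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{as:l} and~\ref{as:F}, we have $H_{c^*}=h$ and $|H_c-H_{c'}|\le|c-c'|$. The value $H_c(y)$ can be estimated to accuracy $\alpha$, with failure probability $p$, from
\[
O\Big(1+\frac{\kappa^2(L\norm{y-a}+|c|)^2}{\alpha^2}\log\frac2p\Big)
\]
samples, each evaluated only at $y$ and $a$.
\end{lemma}

We also replace the enumeration of signs by finite differences in the span of the sample gradients. Put
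\[
k'=\Big\lceil\frac{576L^2}{\epsilon^2}\Big\rceil,\qquad
r_1=\frac{r_0}{2\sqrt{k'}},\qquad \eta=\frac{r_0\epsilon}{32k'}.
\]
A \emph{trial} at $\theta$ starts from $w_1=0$ and $S_1=\{0\}$, and performs these steps for $j=1,\dots,k'$.
\begin{enumerate}
\item Take an orthonormal basis $(e_i)$ of $S_j$. Draw $u\in[0,1]$, $\zeta'\in B(0,r_0/2)$ and $z_i\in[-r_1,r_1]$ uniformly and independently. Set $y_j=\theta+\zeta'+\sum_iz_ie_i-u\delta w_j/2$.
\item Let $y_j^{i,\pm}$ be $y_j$ with $z_i$ replaced by $\pm r_1$. Query approximate values $\hat h$ at these points, and set
\[
f_j=\sum_i\frac{\hat h(y_j^{i,+})-\hat h(y_j^{i,-})}{2r_1}\,e_i,\qquad
w_{j+1}=\Pi\Big(w_j+\frac{f_j}{2L\sqrt{k'}}\Big).
\]
\item Draw a sample $\xi_j$, and let $S_{j+1}$ be the span of $S_j$ and $\nabla F(y_j,\xi_j)$.
\end{enumerate}
A \emph{probe} at $\theta$ runs $\lceil(8L/\epsilon)\log(1/p)\rceil$ trials and returns all the points $\theta-\delta w_j/2$, $j\le k'$.

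\begin{lemma}\label{lem:probe}
Suppose Assumptions~\ref{as:l} and~\ref{as:F} hold, $\theta$ is not stationary, and every query is answered within $\eta$ of $h$. With probability at least $1-p$, the probe returns some $y$ with $h(y)\le h(\theta)-\delta\epsilon/4$.
\end{lemma}

The next algorithm prepares an answer for every guess $c$, and measures $c^*$ at the very end. For $\delta\le1$, its parameters are
\[
\tau'=\frac{\delta\epsilon}{40},\qquad W'=\epsilon\delta^{3/4},\qquad
n'=\Big\lceil\frac{7W'}{\tau'}\Big\rceil,\qquad
J'=\Big\lfloor\frac{\Delta}{W'}\Big\rfloor+1,\qquad
\Gamma=\eta\mathbb Z\cap[-2W',2W'].
\]

\begin{algo}\label{alg:eff}
Start with $a=\theta_0$. Run at most $J'$ stages, and return $\theta_0$ if no output is produced. Every estimate uses fresh samples.
\begin{enumerate}
\item In the first stage, and every $\lceil\delta^{-1/2}\rceil$ stages after it, set $\bar a=a$ and let $\bar t$ estimate $h(\bar a)$ to accuracy $W'/(2\kappa^2)$, using Lemma~\ref{lem:est}. In every stage, let $t$ estimate $H_0(a)$ for the base $(\bar a,\bar t)$ to accuracy $W'/(2\kappa)$. The rest of the stage uses the base $(a,t)$.
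\item For each $c\in\Gamma$, set $x=a$ and repeat the following.
\begin{enumerate}
\item For each $c'\in\Gamma$ with $|c'-c|\le3\tau'$, run a probe at $x$. Answer its queries with estimates of $H_{c'}$ of accuracy $\eta/2$.
\item Estimate $H_c$ to accuracy $\tau'$ at $x$ and at all returned points. If the smallest estimate is at least $3\tau'$ below the estimate at $x$, move $x$ to that point. Otherwise record $x_c=x$ and go to the next $c$.
\item If $x$ has now moved $n'$ times, set $a=x$ and begin the next stage.
\end{enumerate}
\item Once $x_c$ has been recorded for all $c\in\Gamma$, estimate $c^*=g(a,t)$ by a median of means, with accuracy $\tau'$ and failure probability $\beta/2$. Output $x_c$ for the $c\in\Gamma$ nearest to this estimate, and stop.
\end{enumerate}
The estimates and probes in Steps 1 and 2 share a failure probability $p$, which is specified in the proof.
\end{algo}

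\begin{theorem}\label{thm:eff}
Suppose Assumptions~\ref{as:l} and~\ref{as:F} hold and $\delta\le1$. Algorithm~\ref{alg:eff} returns a $(\delta,\epsilon)$-stationary point of $h$ with probability at least $1-\beta$. It evaluates each sample at no more than two points, and uses at most
\[
C\,\frac{\kappa^2\sigma^2\log(1/\beta)}{\delta^2\epsilon^2}+K\delta^{-7/4}
\]
samples. Here $K$ does not depend on $d$, and is bounded by a polynomial in $\kappa$, $G/\epsilon$, $\sigma/\epsilon$, $\Delta/\epsilon$ and $\log(1/(\delta\beta))$.
\end{theorem}

Apart from evaluations of $F$, $\nabla F$ and $l$, the algorithm performs only vector arithmetic, medians and scalar bisections. Its arithmetic cost is polynomial in $d$, $1/\delta$ and the parameters just listed.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, $\lambda=0$, and let $l(x)=\max\{\kappa x,x\}$ be the expectile loss. Suppose $\epsilon\le G/40$ and $\delta\epsilon\le\min\{\sigma,\Delta\}/1000$. Consider an algorithm that uses at most $N$ samples, and returns a stationary point with probability at least $1-\beta$ on every instance of Assumption~\ref{as:F} with $d=1$. Then
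\[
N\ge\frac{\kappa^2\sigma^2\log(1/\beta)}{C\,\delta^2\epsilon^2}.
\]
The same bound holds for estimating $h(\theta_0)$ to accuracy $\delta\epsilon$. It also holds for estimating $h'(\theta_0)$ to accuracy $\epsilon$ on the instances where this derivative exists.
\end{theorem}

Let $N^*$ be the least number of samples that suffices for finding a stationary point with probability $1-\beta$, in the worst case over dimensions, losses and instances satisfying Assumptions~\ref{as:l} and~\ref{as:F}. Comparing the two terms in \eqref{eq:main} gives the following.

\begin{corollary}\label{cor:minimax}
Suppose the parameters satisfy the conditions of Theorem~\ref{thm:lower}, and $\delta\log^2(R/\beta)\le\sigma^2\epsilon^3/(\kappa^2G^4\Delta)$. Then
\[
N^*=\Theta\Big(\frac{\kappa^2\sigma^2\log(1/\beta)}{\delta^2\epsilon^2}\Big).
\]
This is also the minimax sample complexity of estimating the UBSR of one position to accuracy $\delta\epsilon$.
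\end{corollary}

\begin{remark}
The problem of estimating $h'(\theta_0)$ does not involve $\delta$. Letting $\delta\to0$ in Theorem~\ref{thm:lower} shows that no finite batch size estimates the expectile gradient uniformly to accuracy $G/40$. Gradient error bounds of the kind used in \cite{gpb,gpb2} therefore cannot hold under Assumptions~\ref{as:l} and~\ref{as:F} alone.
\end{remark}

\begin{remark}
The lower bound is a worst case over losses, and particular losses can be easier. A linear loss, for example, gives the risk-neutral problem of \cite{cmo}. We do not claim that the remainder terms in Theorems~\ref{thm:main} and~\ref{thm:eff} are optimal. The polynomial $K$ has high degree, so the leading term of Theorem~\ref{thm:eff} dominates only for smaller $\delta$ than in Corollary~\ref{cor:minimax}.
\end{remark}

\section{Conclusions}\label{sec:conc}

At fine resolution, finding a stationary point of a non-smooth, non-convex UBSR objective has the same minimax sample complexity as estimating one risk value. This holds in every dimension, and a polynomial-time algorithm attains the leading term. Two questions remain open: (i) whether the second term in \eqref{eq:main} can be lowered to the risk-neutral order $\delta^{-1}\epsilon^{-3}$; and (ii) whether a remainder of order $1/\delta$ is attainable in polynomial time.

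\appendices

\section{Proofs for Section~\ref{sec:ubsr}}

\subsection{Proof of Lemma~\ref{lem:dom}}
All difference quotients of $t\mapsto\E[l(-X-t)]$ lie in $[-\kappa,-1]$. Hence $SR(X)$ is its unique zero, and \eqref{eq:root} follows. Taking $t=SR(Y)$ gives
\[
|SR(X)-SR(Y)|\le\big|\E[l(-X-t)-l(-Y-t)]\big|\le\kappa\,\E|X-Y|.
\]
Under Assumption~1$'$ the same Lipschitz bound holds, since the $\mathcal W_1$ distance between the laws of $X$ and $Y$ is at most $\E|X-Y|$. In both cases,
\begin{equation}\label{eq:L1}
|h(y+sw)-h(y)|\le\kappa\,\E|F(y+sw,\xi)-F(y,\xi)|,
\end{equation}
so $h$ is $L$-Lipschitz. By the theorems of Rademacher and Fubini, almost every $y$ is a point of differentiability of $h$ and, almost surely, of $F(\cdot,\xi)$. At such a point, divide \eqref{eq:L1} by $s$ and let $s\downarrow0$. Dominated convergence gives \eqref{eq:dom}. \qed

\section{Proofs for Section~\ref{sec:est}}

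\subsection{Proof of Lemma~\ref{lem:est}}
Let $h_m$ be the SAA function of one batch. We claim that
\begin{equation}\label{eq:max}
\E\max_{y\in U}|h_m(y)-h(y)|\le\frac{3\kappa\sigma+3Lr\sqrt{\log(2|U|)}}{\sqrt m}.
\end{equation}
We use the standard fact that the maximum of $M$ centered sub-Gaussian variables with variance proxy $\nu^2$ has mean at most $\nu\sqrt{2\log M}$.

\emph{Under Assumption~\ref{as:l}.} Put $\psi_y(\xi)=l(-F(y,\xi)-h(y))$, which has mean zero. Applying \eqref{eq:root} to the empirical law gives
\[
|h_m(y)-h(y)|\le\Big|\frac1m\sum_i\psi_a(\xi_i)\Big|+\Big|\frac1m\sum_i(\psi_y-\psi_a)(\xi_i)\Big|.
\]
The first term has mean at most $\kappa\sigma/\sqrt m$, because $l$ is $\kappa$-Lipschitz. Since $SR$ is monotone and cash invariant, $|h(y)-h(a)|\le Gr$. Therefore $|\psi_y-\psi_a|\le2Lr$. By Hoeffding's lemma, the second average is sub-Gaussian with variance proxy $4L^2r^2/m$. This proves \eqref{eq:max}.

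\emph{Under Assumption 1$'$.} Let $D_y$ be the empirical distribution function of $F(y,\xi)$ minus $\Phi_y$. Put $Z_y=\norm{D_y-D_a}_{L^1}$. Then $|h_m(y)-h(y)|\le\kappa(\norm{D_a}_{L^1}+Z_y)$. For every $y$,
\[
\E\norm{D_y}_{L^1}\le\int\sqrt{\Phi_y(1-\Phi_y)/m}\;dx\le\sigma/\sqrt m,
\]
so $\E Z_y\le2\sigma/\sqrt m$. The function $\mathbf 1\{F(y,\xi)\le\cdot\}-\mathbf 1\{F(a,\xi)\le\cdot\}$ has $L^1$ norm at most $Gr$. Changing one sample thus changes $Z_y$ by at most $2Gr/m$. By the bounded differences inequality, $Z_y-\E Z_y$ is sub-Gaussian with variance proxy $G^2r^2/m$. Again \eqref{eq:max} follows.

For the stated $m$, the right side of \eqref{eq:max} is at most $\alpha/4$. By Markov's inequality, each batch is $\alpha$-accurate on all of $U$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches have this property with probability at least $1-p$. The median is then $\alpha$-accurate on $U$. \qed

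\section{Proofs for Section~\ref{sec:opt}}

Two elementary tools, Lemmas~\ref{lem:segment} and~\ref{lem:ogd}, are proved in Appendix~\ref{app:support}.

\subsection{Proof of Lemma~\ref{lem:tree}}
Let $v$ be the unit vector given by Lemma~\ref{lem:segment}, and write $\nabla_j=\nabla F(y_j,\xi_j)$. Follow the branch of \eqref{eq:tree} on which $s_j$ is the sign of $\ip{\nabla_j}{v-w_j}$. Put
\[
A_j=\kappa|\ip{\nabla_j}{v-w_j}|\in[0,2L].
\]
Lemma~\ref{lem:ogd}, with $f_j=s_j\nabla_j$ and $\gamma=1/(G\sqrt k)$, gives
\[
\sum_{j\le k}A_j\le L\sqrt k\le k\epsilon/8.
\]

Let $\E_j$ denote expectation given the first $j-1$ triples of the seed, which determine $w_j$. Conditionally on these, $y_j$ has a density and $\xi_j$ is independent of it. By \eqref{eq:dom} and Lemma~\ref{lem:segment},
\[
\E_jA_j\ge\E_j\ip{\nabla h(y_j)}{v-w_j}\ge\frac{7\epsilon}{8}-\frac2\delta\big[h(\theta)-h(\theta-\delta w_j/2)\big].
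\]
Suppose no point of $\cN_\omega(\theta)$ lowers $h$ by $\delta\epsilon/4$. Then $\E_jA_j\ge3\epsilon/8$ for every $j$, and so $\sum_j(\E_jA_j-A_j)\ge k\epsilon/4$. By the Azuma--Hoeffding inequality, this event has probability at most $\exp(-k\epsilon^2/(32L^2))\le p$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
In every stage, $U_0\subset\dots\subset U_n\subset B(a,n\delta/2)$ and $|U_n|\le2^{kn}$. Since $W=n\delta\epsilon/100$ and $n\le R$, we have $Jn\le101R$.

\emph{Step 1: three likely events.} Step~3 of the algorithm runs at most once, and its sample size is deterministic. We may therefore imagine that its samples are drawn at the start. They define a function $\hat h$ on all of $\R^d$, independent of everything done in Steps~1 and~2. With this function, the path $x_0,\dots,x_n$ is defined in every stage, whether or not that stage reaches Step~3. Consider the following events.
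\begin{itemize}
\item[(E1)] In every stage, $|\tilde h-h|\le W$ on $U_n$.
\item[(E2)] In the last stage, $|\hat h-h|\le\tau$ on $U_n$.
\item[(E3)] In every stage and for every $i\le n$, either $x_{i-1}$ is stationary or $\cN_{\omega_i}(x_{i-1})$ contains a point $y$ with $h(y)\le h(x_{i-1})-5\tau$.
\end{itemize}
By Lemma~\ref{lem:est} and a union bound, (E1) fails with probability at most $\beta/3$. The set $U_n$ of the last stage is independent of $\hat h$, so (E2) fails with probability at most $\beta/3$.

For (E3), fix a stage and an index $i$. Condition on $\hat h$, the earlier stages and $\omega_1,\dots,\omega_{i-1}$. This determines whether the stage takes place and what $x_{i-1}$ is, while $\omega_i$ is still a fresh seed. Lemma~\ref{lem:tree} applies with $p=\beta/(303R)$. There are at most $101R$ such pairs, so (E3) fails with probability at most $\beta/3$.

\emph{Step 2: correctness.} Assume all three events hold. By (E1), each move of the anchor lowers $h$ by at least $W$. There are thus at most $J-1$ moves, and some stage reaches Step~3. In that stage, (E1) gives
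\begin{equation}\label{eq:trap}
h(y)>h(a)-5W=h(a)-n\tau\qquad\text{for all }y\in U_n.
\end{equation}
If no $i\le n$ met the output condition, (E2) would give $h(x_i)\le h(x_{i-1})-\tau$ for all $i$. This contradicts \eqref{eq:trap} at $y=x_n$. So some $x_{i-1}$ is output. If it were not stationary, (E3) and (E2) would give $\hat h(x_i)\le\hat h(x_{i-1})-3\tau$, contrary to the output condition.

\emph{Step 3: number of samples.} Put $\Lambda=\log(R/\beta)$, so that $k=O(\Lambda L^2/\epsilon^2)$. The seeds use at most $Jnk=O(Rk)$ samples. By Lemma~\ref{lem:est}, an estimate on $U_n$ of accuracy $\alpha\in\{\tau,W\}$ and failure probability $p$ costs $O(V\alpha^{-2}\log(1/p))$, where
\[
V=\kappa^2\sigma^2+L^2\delta^2kn^3=L^2\delta^2k\,(n_*^3+n^3).
\]
Since $n\le\max\{1,n_*\}$, we have $V\le2\kappa^2\sigma^2+L^2\delta^2k$. The estimate $\hat h$ therefore costs
\begin{equation}\label{eq:final}
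O\Big(\frac{\kappa^2\sigma^2\log(1/\beta)}{\delta^2\epsilon^2}+\frac{L^4\Lambda^2}{\epsilon^4}\Big).
\end{equation}
The estimates $\tilde h$ cost $O(JVW^{-2}\log(J/\beta))$ in total. There are two cases.
\begin{itemize}
\item If $n_*\le R$, then $n\ge n_*/2$, so $V\le9L^2\delta^2kn^3$. The total is $O(Jn\,k\Lambda L^2/\epsilon^2)=O(R\Lambda^2L^4/\epsilon^4)$.
\item If $n_*>R$, then $n\ge R/2$, so $J\le202$. Since $W\ge\tau/5$, the total is bounded as in \eqref{eq:final}.
\end{itemize}
Adding these costs gives \eqref{eq:main}. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
As a function of $t'$, the left side of \eqref{eq:H} has difference quotients in $[-\kappa,-1]$. This gives existence and uniqueness of $H_c(y)$, and the bound $|H_c-H_{c'}|\le|c-c'|$. For $c=c^*$ the equation reads $g(y,t')=0$, so $H_{c^*}=h$. Evaluating the left side at $t'=t$ gives $|H_c(y)-t|\le L\norm{y-a}+|c|$.

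Estimate $H_c(y)$ by the root of
\[
\varphi(t')=c+\frac1m\sum_{i\le m}\big[l(-F(y,\xi_i)-t')-l(-F(a,\xi_i)-t)\big].
\]
The error is at most $|\varphi(H_c(y))|$, and $\E[\varphi(H_c(y))]=0$. At $t'=H_c(y)$, each bracket is bounded in absolute value by
\[
\kappa\big(G\norm{y-a}+|H_c(y)-t|\big)\le\kappa\big(2L\norm{y-a}+|c|\big).
\]
Hoeffding's inequality gives error at most $\alpha/2$ with the stated sample size and probability. Bisection finds the root to within a further $\alpha/2$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}
Consider one trial, and let $v$ be given by Lemma~\ref{lem:segment}. Let $P_j$ be the orthogonal projection onto $S_j$. Write $Q_j=I-P_j$ and $\nabla_j=\nabla F(y_j,\xi_j)$. By induction, $w_j\in S_j$.

\emph{Step 1: the component in $S_j$.} Let $f_j^\circ$ be the vector $f_j$ computed from exact values of $h$. Since $\zeta'$ has a density, the $i$-th coordinate of $f_j^\circ$ is almost surely the average of $\ip{\nabla h(y_j)}{e_i}$ over $z_i$. Given the past, $f_j^\circ$ therefore has the same mean as $P_j\nabla h(y_j)$. By Jensen's inequality, $\E\norm{f_j^\circ}^2\le L^2$. Also,
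\[
\norm{f_j-f_j^\circ}\le\sqrt{k'}\,\eta/r_1=\epsilon/16,
\]
so $\E\norm{f_j}^2\le4L^2$. Lemma~\ref{lem:ogd} with $\gamma=1/(2L\sqrt{k'})$ now gives
\begin{equation}\label{eq:inside}
\frac1{k'}\sum_j\E\ip{P_j\nabla h(y_j)}{v-w_j}\le\frac{2L}{\sqrt{k'}}+\frac\epsilon8.
\end{equation}

\emph{Step 2: the orthogonal component.} The vector $Q_j\nabla_j$ lies in $S_{j+1}$ and is orthogonal to $S_j$. These vectors are thus mutually orthogonal, and have norm at most $G$. The inequalities of Bessel and Cauchy--Schwarz give $\sum_j|\ip{Q_j\nabla_j}{v}|\le G\sqrt{k'}$. Using $Q_jw_j=0$, and \eqref{eq:dom} with $w=Q_jv$, we obtain
\begin{equation}\label{eq:outside}
\frac1{k'}\sum_j\E\ip{Q_j\nabla h(y_j)}{v-w_j}\le\frac{\kappa}{k'}\sum_j\E|\ip{\nabla_j}{Q_jv}|\le\frac{L}{\sqrt{k'}}.
\end{equation}

\emph{Step 3: descent.} The right sides of \eqref{eq:inside} and \eqref{eq:outside} sum to at most $\epsilon/4$. The perturbation $\zeta'+\sum_iz_ie_i$ has a density and norm at most $r_0$, so Lemma~\ref{lem:segment} applies to $y_j$. Hence $Y=\max_j[h(\theta)-h(\theta-\delta w_j/2)]$ satisfies
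\[
\E Y\ge\frac\delta2\Big(\frac{7\epsilon}8-\frac\epsilon4\Big)=\frac{5\delta\epsilon}{16}.
\]
Since $Y\le L\delta/2$, it follows that $\Pr(Y\ge\delta\epsilon/4)\ge\epsilon/(8L)$. This holds conditionally on the earlier trials, so all trials fail with probability at most $p$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}
Let $\Ot$ hide polynomial factors of the kind allowed in $K$. We have $\eta\le\tau'\le W'/40$, and
\[
\tau'/\eta=\Ot(1),\qquad |\Gamma|=\Ot(\delta^{-1/4}),\qquad n'=O(\delta^{-1/4}),\qquad J'=\Ot(\delta^{-3/4}).
\]
The number of estimates and probes in Steps~1 and~2 has a deterministic bound $M=\Ot(\delta^{-5/4})\log(e/p)$. We choose $p$ so that $Mp\le\beta/2$ and $\log(1/p)=\Ot(1)$.

\emph{Step 1: correctness.} For the analysis, replace any estimate in Steps~1 and~2 that misses its accuracy by the exact value. Each replacement has conditional probability at most $p$, and the modified run equals the true run if none occurs.

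In the modified run, \eqref{eq:root} gives $|g(\bar a,\bar t)|\le W'/(2\kappa)$. By Lemma~\ref{lem:local}, the function $H_0$ for the base $(\bar a,\bar t)$ is within $W'/(2\kappa)$ of $h$. Hence $|t-h(a)|\le W'/\kappa$, and $|c^*|\le W'$ by \eqref{eq:root}.

Let $c^\circ\in\Gamma$ be nearest to $c^*$, so that $|c^\circ-c^*|\le\eta/2$. Every probe with $c'=c^\circ$ receives answers within $\eta$ of $h$, so Lemma~\ref{lem:probe} applies to it. With probability at least $1-\beta$, the following all hold: no replacement occurs; every such probe at a non-stationary point finds the descent of Lemma~\ref{lem:probe}; and the estimate in Step~3, if made, is accurate. Assume this.

Each move of $x$ lowers $H_c$ by at least $\tau'$, and $|H_c-h|\le3W'$ for $c\in\Gamma$. So $n'$ moves lower $h$ by at least $7W'-6W'=W'$. The anchor therefore changes at most $J'-1$ times, and Step~3 is reached. The guess $c$ chosen there satisfies $|c-c^*|\le\tau'+\eta/2\le2\tau'$, and so $|c-c^\circ|\le3\tau'$. Hence a probe with $c'=c^\circ$ was run at $x_c$.

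Suppose $x_c$ is not stationary. That probe then returned a point at which $h$ is lower by $\delta\epsilon/4=10\tau'$. At this point $H_c$ is lower by at least $6\tau'$, and its estimate is lower by at least $4\tau'$. The algorithm would have moved instead of recording $x_c$, a contradiction.

\emph{Step 2: number of samples.} All evaluations in Step~2 of the algorithm are within $(n'+1)\delta=O(\delta^{3/4})$ of $a$, and all guesses have absolute value at most $2W'$. By Lemma~\ref{lem:local}, each estimate costs $\Ot(\delta^{-1/2})$ samples. Each probe also draws $\Ot(1)$ samples for gradients. Since $M=\Ot(\delta^{-5/4})$, the total is $\Ot(\delta^{-7/4})$.

In Step~1 there are $\Ot(\delta^{-1/4})$ estimates $\bar t$, each costing $\Ot(\delta^{-3/2})$. There are at most $J'$ estimates $t$. Since $\norm{a-\bar a}\le\lceil\delta^{-1/2}\rceil n'\delta=O(\delta^{1/4})$, each costs $\Ot(\delta^{-1})$. Both totals are $\Ot(\delta^{-7/4})$.

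Step~3 runs at most once. It estimates the mean of $l(-F(a,\xi)-t)$, whose variance is at most $\kappa^2\sigma^2$. A median of means does so with $O((1+\kappa^2\sigma^2/\tau'^2)\log(1/\beta))$ samples, which gives the leading term. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: two instances.} Put $\theta_0=0$ and
\[
s=\frac\sigma5,\qquad A=40\epsilon,\qquad \pi=\frac1{2\kappa},\qquad q=\frac1{\kappa^2},\qquad D=1+\pi-q\in\Big[1,\frac{17}{16}\Big].
\]
Let $x(\theta)=A\max\{-3\delta,\min\{\theta,3\delta\}\}$ and $\gamma=\pm2A\delta D/s$. The hypotheses give $3A\delta\le s$ and $|\gamma|\le1/2$. The variable $\xi$ takes four values, described in the table below. The deterministic function $\phi$ is chosen in Step~2.
\[
\begin{array}{c|cccc}
\text{probability}&\pi&q(1-\gamma)/2&q(1+\gamma)/2&1-\pi-q\\\hline
-F(\theta,\xi)-\phi(\theta)&x(\theta)&\kappa s&3\kappa s&-2s/(1-\pi-q)
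\end{array}
\]
The two signs of $\gamma$ give two instances, which share the function $F$. Since $1-\pi-q\ge1/2$, the variance of $F(\theta,\xi)$ is at most $s^2+9s^2+8s^2\le\sigma^2$.

\emph{Step 2: the objective.} By cash invariance, $h(\theta)=\phi(\theta)+t$, where $t$ is the risk of the losses in the second row. For $|t|\le s$, the equation defining $t$ is
\[
\pi\,l(x-t)+\gamma s-Dt=0,\qquad x=x(\theta).
\]
Put $x_\gamma=\gamma s/D=\pm2A\delta$. The solution is $t=x_\gamma+\nu(x-x_\gamma)$, where
\[
\nu=\nu_+\triangleq\frac1{1+2D}\in\Big[\frac8{25},\frac13\Big]\ \text{ if }x\ge x_\gamma,\qquad
\nu=\nu_-\triangleq\frac{\pi}{\pi+D}\le\frac15\ \text{ if }x<x_\gamma.
\]
It satisfies $|t|\le3A\delta\le s$, so it is the true root.

Let $\phi$ be continuous with $\phi(0)=0$. Give it slope $-A(\nu_++\nu_-)/2$ on $[-3\delta,3\delta]$, slope $-2\epsilon$ to the left of this interval, and slope $2\epsilon$ to the right. Then $F(\cdot,\xi)$ is $A$-Lipschitz, and $A\le G$. The function $h$ is piecewise linear. Since $A(\nu_+-\nu_-)/2\ge2\epsilon$, its slopes are at most $-2\epsilon$ to the left of $x_\gamma/A=\pm2\delta$, and at least $2\epsilon$ to the right. Also $h(0)-\inf h\le2A\delta\le\Delta$, so Assumption~\ref{as:F} holds.

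\emph{Step 3: reduction to testing.} The stationary points lie in $[\delta,3\delta]$ when $\gamma>0$, and in $[-3\delta,-\delta]$ when $\gamma<0$. The value $h(0)=(1-\nu)x_\gamma$ has the sign of $\gamma$ and exceeds $\delta\epsilon$ in absolute value. The derivative $h'(0)$ has the opposite sign and is at least $2\epsilon$ in absolute value. A solution to any of the three tasks therefore identifies the sign of $\gamma$, with error probability at most $\beta$ under each instance.

The Kullback--Leibler divergence between the two laws of $\xi$ is
\[
q|\gamma|\log\frac{1+|\gamma|}{1-|\gamma|}\le4q\gamma^2\le\frac{C\delta^2\epsilon^2}{\kappa^2\sigma^2}.
\]
The Bretagnolle--Huber inequality \cite[Ch.~2]{tsy} states that the two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P,Q)}$. Applied to $N$ samples, it gives $4Nq\gamma^2\ge\log(1/(4\beta))$. Since $\beta\le1/8$, the right side is at least $\frac13\log(1/\beta)$. \qed

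\section{Supporting Lemmas}\label{app:support}

\begin{lemma}\label{lem:segment}
Let $h$ be $L$-Lipschitz, and suppose $\theta$ is not stationary. There is a unit vector $v$ with the following property. Let $\norm w\le1$, let $u$ be uniform on $[0,1]$, and let $\zeta\in B(0,r_0)$ be independent of $u$ and have a density. Then $y=\theta+\zeta-u\delta w/2$ satisfies
\[
\E\ip{\nabla h(y)}{v-w}\ge\frac{7\epsilon}8-\frac2\delta\big[h(\theta)-h(\theta-\delta w/2)\big].
\]
\end{lemma}

\begin{proof}
Let $z$ be the element of least norm in $\partial_\delta h(\theta)$, and put $v=z/\norm z$. Every element of this convex set has inner product at least $\norm z>\epsilon$ with $v$. The point $y$ has a density and lies in $B(\theta,\delta)$. So $\nabla h(y)$ exists almost surely, and $\E\ip{\nabla h(y)}{v}\ge\epsilon$. Integrating over $u$ gives
\[
\E\ip{\nabla h(y)}{w}=\frac2\delta\,\E\big[h(\theta+\zeta)-h(\theta+\zeta-\delta w/2)\big]
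\le\frac2\delta\big[h(\theta)-h(\theta-\delta w/2)\big]+\frac{4Lr_0}{\delta}.
\]
The last term equals $\epsilon/8$.
\end{proof}

\begin{lemma}\label{lem:ogd}
Let $\gamma>0$, $w_1=0$ and $w_{j+1}=\Pi(w_j+\gamma f_j)$. For every unit vector $v$,
\[
\sum_{j\le k}\ip{f_j}{v-w_j}\le\frac1{2\gamma}+\frac\gamma2\sum_{j\le k}\norm{f_j}^2.
\]
\end{lemma}

\begin{proof}
This is the usual regret bound for online gradient descent. Since $\Pi$ is non-expansive and fixes $v$,
\[
\norm{w_{j+1}-v}^2\le\norm{w_j-v}^2-2\gamma\ip{f_j}{v-w_j}+\gamma^2\norm{f_j}^2.
\]
Sum over $j$ and use $\norm{w_1-v}=1$.
\end{proof}

\end{document}
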